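\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\1}{\mathbf 1}
\newcommand{\PP}{\mathbb P}
\newcommand{\sa}{\sum\nolimits_{\alpha}}

\begin{document}

\title{The Trimmed Nadaraya--Watson Estimator with Arbitrary Data-Driven Bandwidth and Trimming Proportion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dhar, Jha and Rakhshit derived a normal limit for a trimmed Nadaraya--Watson estimator with non-random tuning parameters, and left data-driven tuning open. We allow the trimming proportion and the bandwidth $\hat h$ to be arbitrary functions of the sample, subject only to $\hat h\to0$ and $n\hat h\to\infty$ in probability. The estimator is then asymptotically normal, with no correction for the selection, at all points outside a set of vanishing measure. This holds for every continuous design distribution and for errors of finite variance. For a regular design and $\hat h\in[a,b]$, the worst-case error of the normal approximation, averaged over an interval $B$, has exact order $(na)^{-1/2}+\min\{1,(b/|B|)^{1/2}\}$. In particular, the exceptional set cannot be removed. We also treat local polynomial versions and find the limit law at the trimming quantiles.
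\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent observations on a pair $(X,Y)$ of real random variables that obeys the model
\begin{equation}
Y=g(X)+e,\qquad E(e\mid X)=0,\qquad E(e^2\mid X=x)=\sigma^2(x).
\end{equation}
The kernel estimator of Nadaraya (1964) and Watson (1964) estimates $g(x)$ by a weighted average of the responses observed near $x$. Dhar, Jha and Rakhshit (2019), cited below as DJR, modify it by first deleting the observations with the $[n\alpha]$ smallest and the $[n\alpha]$ largest covariates. Their main result (Theorem 3.1 there) is asymptotic normality at a point. It assumes a fixed $\alpha$, a non-random bandwidth of order $O(n^{-1/3})$, a bounded design density, and symmetric errors with more than two moments. In practice both tuning parameters are chosen from the data. DJR regard a data-driven $\alpha$ as intractable, and they leave open the limit law for a data-driven bandwidth and for local polynomial versions.

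For the untrimmed estimator, asymptotic normality goes back to Schuster (1972), and Schafgans and Zinde-Walsh (2026) extend it to designs without a density. Data-driven bandwidths are treated by Boente and Fraiman (1995), Li and Li (2010) and Martins-Filho and Saraiva (2012). These results require $\hat h$ to be asymptotically equivalent to a non-random sequence, which must be verified for each selector and each model. Results that cover all selectors have a different form. Einmahl and Mason (2005) give rates of convergence. Armstrong and Koles\'ar (2018) show that selection can invalidate normal critical values at a given point. They replace these by larger values, of order $\sqrt{\log\log(b/a)}$ when a wide range $[a,b]$ of bandwidths is searched. To our knowledge, no normal limit has been available for an unrestricted selector, even without trimming.

We make three contributions. First, we prove that under \emph{any} rule for choosing the two parameters, the Kolmogorov distance between the standardized estimator at $x$ and the normal law tends to zero in measure as a function of $x$. No design density, smoothness, symmetry or moment beyond the second is needed. Second, we find the exact order of this distance. It contains no logarithmic factor, and it shows that selection can spoil the approximation only on a set as large as a bounded number of kernel windows. Third, for non-random tuning we determine the limit at a fixed point inside, on the edge of, and outside the retained range. This recovers the theorem of DJR inside the range and corrects it elsewhere.

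The difficulty is that a general rule depends on all the errors and has no expansion. What makes the result possible is that one global bandwidth cannot be adapted to the noise in many disjoint windows at once. The closest precedent we know is the theorem of Wschebor (1992), extended by Aza\"is and Wschebor (1996): almost surely, the occupation measure of the normalized small increments of Brownian motion tends to the normal law. It describes a distribution function averaged over locations, in which errors of opposite sign may cancel, whereas we bound the average of the absolute errors. Asking for validity at most points follows Hall and Horowitz (2013). The principle that a selection carrying little information causes little bias appears in Russo and Zou (2016). Our proof uses chaining with brackets, as in Ossiander (1987), and a covering inequality of the kind used by Devroye and Wagner (1980).

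Section 2 defines the estimator. Section 3 gives its asymptotic distribution, and Section 4 the accuracy of the normal approximation. Section 5 has concluding remarks. All proofs are in the Appendix.

\section{The Estimator}

Let $\mu$ and $F$ be the law and the distribution function of $X$, and let $X_{(1)}\le\cdots\le X_{(n)}$ be the ordered covariates. For $\alpha\in[0,\frac12)$, the symbol $\sa$ denotes summation over the \emph{retained} indices, those with $X_{([n\alpha]+1)}\le X_i\le X_{(n-[n\alpha])}$. With a kernel $K$, a bandwidth $h>0$ and $u_i=(X_i-x)/h$, put
\[
\hat g_{\alpha,h}(x)=\frac{\sa K(u_i)Y_i}{\sa K(u_i)},\qquad
\bar g_{\alpha,h}(x)=\frac{\sa K(u_i)g(X_i)}{\sa K(u_i)}.
\]
The first is the estimator of DJR, and the second is its mean given the covariates. They are \emph{defined} when the denominator is positive. Dividing their difference by its conditional standard deviation, or by the usual estimate of it, gives
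\[
T_{\alpha,h}(x)=\frac{\sa K(u_i)e_i}{\{\sa K(u_i)^2\sigma^2(X_i)\}^{1/2}},\qquad
\tilde T_{\alpha,h}(x)=\frac{\sa K(u_i)e_i}{\{\sa K(u_i)^2(Y_i-\hat g_{\alpha,h}(x))^2\}^{1/2}}.
\]
We set $\tilde T_{\alpha,h}(x)=0$ if the estimator is defined but the last denominator vanishes.

The local polynomial version $\hat g^{(q)}_{\alpha,h}(x)$ of degree $q\ge0$ is the first coordinate of the minimizer over $\mathbf c$ of $\sa\{Y_i-\mathbf c^\top\mathbf v(u_i)\}^2K(u_i)$, where $\mathbf v(u)=(1,u,\ldots,u^q)^\top$. It is defined when the minimizer is unique. Its equivalent kernel (Fan and Gijbels, 1996) is
\[
K_q(u)=\mathbf v(0)^\top\mathsf M^{-1}\mathbf v(u)K(u),\qquad \mathsf M=\int\mathbf v(u)\mathbf v(u)^\top K(u)\,du .
\]

A \emph{rule} is, for each $n$, any measurable function $(\hat\alpha,\hat h)$ of the whole sample with values in $[0,\frac12)\times(0,\infty)$. We write $\hat g_n,\bar g_n,\hat g_n^{(q)},T_n,\tilde T_n$ for the above quantities evaluated at $(\hat\alpha,\hat h)$. Trimming leaves the estimator undefined at some points, so we measure the distance of a statistic $Z$ from normality by
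\[
d(Z)=\sup_t\big|P(Z\text{ is defined},\,Z\le t)-\Phi(t)P(Z\text{ is defined})\big| .
\]
If $Z$ is always defined, this is the Kolmogorov distance to the standard normal law.

\section{Asymptotic Distribution of $\hat g_n(\cdot)$}

\noindent\textbf{Assumptions:}
\begin{itemize}
\item[(A1)] $F$ is continuous.
\item[(A2)] $Ee^2<\infty$, and $\sigma(X)>0$ almost surely.
\item[(A3)] $K$ is a symmetric probability density of bounded variation that vanishes outside $[-1,1]$, and $K\ge c_0$ on $[-r,r]$ for some $c_0,r>0$.
\item[(A4)] $\hat h\to0$ and $n\hat h\to\infty$ in probability.
\end{itemize}
Condition (A3) holds for the usual compactly supported kernels, including the Epanechnikov kernel used by DJR.

\begin{theorem}\label{T1}
Under (A1)--(A4), the following hold.

\noindent(i) $\int d(T_n(x))\,\mu(dx)\to0$.

\noindent(ii) If $EY^2<\infty$, then $\int d(\tilde T_n(x))\,\mu(dx)\to0$.

\smallskip
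\noindent Suppose in addition that $X$ has a density $f$ and that $P(\hat\alpha\le\alpha_0)\to1$ for some $\alpha_0<\frac12$. Let $D=\{x:\alpha_0<F(x)<1-\alpha_0\}$. In each of the next two cases,
\[
\int_D\big\{d(Z_n(x))+P(Z_n(x)\text{ is undefined})\big\}\,\mu(dx)\to0 .
\]
(iii) The function $g$ is twice differentiable and $f$ is differentiable on $D$, $n\hat h^5=O_P(1)$, and, with $k_2=\int u^2K(u)\,du$,
\[
Z_n(x)=\Big\{\frac{n\hat hf(x)}{\sigma^2(x)\int K^2}\Big\}^{1/2}
\Big[\hat g_n(x)-g(x)-\hat h^2k_2\Big\{\frac{g''(x)}2+\frac{g'(x)f'(x)}{f(x)}\Big\}\Big].
\]
(iv) The function $g$ is $q+1$ times differentiable on $D$, $n\hat h^{2q+3}=O_P(1)$, and
\[
Z_n(x)=\Big\{\frac{n\hat hf(x)}{\sigma^2(x)\int K_q^2}\Big\}^{1/2}
\Big[\hat g^{(q)}_n(x)-g(x)-\hat h^{q+1}\frac{g^{(q+1)}(x)}{(q+1)!}\int u^{q+1}K_q(u)\,du\Big].
\]
\end{theorem}

By Markov's inequality, (i) says that $T_n(x)$ is asymptotically normal uniformly over all $x$ outside a non-random set whose $\mu$-measure tends to zero. Nothing is assumed about $\hat\alpha$ in (i) and (ii), and even the order of magnitude of $\hat h$ may remain random. Cross-validation, minimization of an estimated variance, and a deliberate search for a significant result are all covered. It suffices to confine the search to $[a_n,b_n]$ with $na_n\to\infty$ and $b_n\to0$. Part (ii) justifies, in the same sense, the ordinary confidence interval for $\bar g_n(x)$. Part (iii) has the form of the theorem of DJR. It includes the optimal bandwidth order $n^{-1/5}$, which their theorem excludes.

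\subsection{Limit at a Fixed Point and Asymptotic Efficiency}

With non-random tuning, no exceptional set is needed. By reflection it is enough to consider points with $F(x_0)\le\frac12$.

\begin{theorem}\label{T2}
Assume (A1)--(A3). Fix $\alpha\in[0,\frac12)$, and let $h=h_n$ be non-random with $nh\to\infty$, $\sqrt{nh^3}\to\lambda<\infty$ and $\sqrt n\,h\to\kappa\in[0,\infty]$. Let $F(x_0)\le\frac12$. Suppose that $X$ has a density $f$, that $f$ and $\sigma$ are continuous and positive at $x_0$, and that $g$ is differentiable at $x_0$. Suppose also that the laws of $e^2$ given $X=x$ are uniformly integrable for $x$ near $x_0$. For independent standard normal $G_1,G_2$, put
\[
\Lambda=\begin{cases}-\infty,&F(x_0)>\alpha,\\ \sqrt{\alpha(1-\alpha)}\,G_1/\{\kappa f(x_0)\},&F(x_0)=\alpha,\\ +\infty,&F(x_0)<\alpha,\end{cases}
\]
with $1/0=\infty$ and $1/\infty=0$. On the event $\int_\Lambda^\infty K>0$ define
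\[
Z=\frac{\lambda g'(x_0)\int_\Lambda^\infty uK(u)\,du+\sigma(x_0)\{\int_\Lambda^\infty K^2/f(x_0)\}^{1/2}G_2}{\int_\Lambda^\infty K}.
\]
Then, for every $t\in(-\infty,\infty]$,
\[
P\big(\hat g_{\alpha,h}(x_0)\text{ is defined},\ \sqrt{nh}\{\hat g_{\alpha,h}(x_0)-g(x_0)\}\le t\big)\to P(Z\text{ is defined},\ Z\le t).
\]
\end{theorem}

If $\alpha<F(x_0)<1-\alpha$, the limit is centred normal with variance $\sigma^2(x_0)\int K^2/f(x_0)$. This is the limit of DJR, whose factor $(1-2\alpha)t_\alpha(x_0)$ equals $f(x_0)$ at such points. The asymptotic efficiency relative to the untrimmed estimator is therefore exactly one.

DJR state their theorem for every $x_0$, but a restriction is needed. If $F(x_0)<\alpha$, the estimator is undefined with probability tending to one. If $F(x_0)=\alpha$ and $h$ is of order $n^{-1/2}$, it is undefined with positive limiting probability, and otherwise its limit is a mixture of normal laws.

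\section{Finite Sample Accuracy}

Put $p(x,h)=\mu[x-h,x+h]$ and $Q(h)=\sup_xp(x,h)$. We use two further conditions.
\begin{itemize}
\item[(B1)] $\sigma(X)\ge\sigma_0>0$ and $E(|e|^3\mid X)\le m_3<\infty$ almost surely.
\item[(B2)] $X$ takes values in a compact interval and has a continuous positive density there.
\end{itemize}

\begin{theorem}\label{T3}
Assume (A1), (A3) and (B1). Let $n\ge1$ and $0<a\le b$, and take any rule with $a\le\hat h\le b$.

\noindent(i) With $C$ depending only on $K$, $\sigma_0$ and $m_3$,
\[
\int d(T_n(x))\,\mu(dx)\le C\Big[\int\min\{1,(np(x,ra))^{-1/2}\}\,\mu(dx)+\sqrt{Q(b)}\Big].
\]
(ii) If (B2) holds and $b\le1$, then for every Borel set $B$ with $\mu(B)>0$,
\begin{equation}\label{rate}
\frac1{\mu(B)}\int_Bd(T_n(x))\,\mu(dx)\le C\Big[\frac1{\sqrt{na}}+\min\Big\{1,\sqrt{\frac b{\mu(B)}}\Big\}\Big],
\end{equation}
where $C$ now depends also on $\mu$.
\end{theorem}

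The first term in \eqref{rate} is the Berry--Esseen error of a fixed bandwidth. The second is the whole cost of selection, and it does not grow with $b/a$. Applying \eqref{rate} to the set where the approximation is poor gives
\[
\mu\big\{x:d(T_n(x))>C(na)^{-1/2}+\eta\big\}\le C^2b/\eta^2\qquad(\eta>0).
\]
The next theorem shows that both terms in \eqref{rate} are attained. It also shows that convergence in measure in Theorem \ref{T1} cannot be replaced by convergence almost everywhere.

\begin{theorem}\label{T4}
Assume (A3), (B1) and (B2), and let $e$ be independent of $X$. Fix $\alpha$, and let $I$ be a compact interval on which $\alpha<F<1-\alpha$. Let $2a_n\le b_n\to0$ and $na_n\to\infty$. There is $c>0$ with the following properties.

\noindent(i) For all large $n$ and every interval $B\subset I$ of positive length, there is a rule with $\hat\alpha=\alpha$ and $\hat h\in\{b_n/2,b_n\}$ for which the left side of \eqref{rate} is at least $c\min\{1,\sqrt{b_n/\mu(B)}\}$.

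\noindent(ii) If $Ee^3\ne0$, the non-random rule $(\alpha,a_n)$ has $d(T_n(x))\ge c(na_n)^{-1/2}$ for all large $n$ and all $x\in I$.

\noindent(iii) Some rule with $\hat\alpha=\alpha$ and $\hat h\in\{b_n/2,b_n\}$ has $\limsup_nd(T_n(x))\ge c$ for every $x\in I$.
\end{theorem}

\section{Concluding Remarks}

\noindent\textbf{Choosing the kernel from the data:}

The proof of Lemma \ref{L3} bounds the expectation of a supremum over $(\alpha,h)$, and such bounds can be added. Hence Theorem \ref{T1}(i) and Theorem \ref{T3} remain true if the rule also picks the kernel from a fixed finite list.

\medskip
\noindent\textbf{Scope of the results:}

The bandwidth must be the same at all points. If it is tuned to one point of interest, that point may be exceptional, and the correction of Armstrong and Koles\'ar (2018) is still needed. We do not treat process convergence in $x$. Nor do we claim robustness: a single response with positive weight can move $\hat g_{\alpha,h}(x)$ arbitrarily far.

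\medskip
\noindent\textbf{Main contribution:}

The normal limit of the trimmed estimator holds at most points under every choice of tuning parameters satisfying (A4), and the cost of the choice is known up to a constant factor. Taking $\hat\alpha=0$ gives the same conclusions for the ordinary Nadaraya--Watson estimator.

\section{Appendix: Proofs}

We write $P'$ and $E'$ for probability and expectation given $X_1,\ldots,X_n$. Under $P'$ the errors are independent and centred. The constant $C$ may change from line to line. Suprema over $h$ of jointly Borel functions are universally measurable, which suffices for all integrals below. Sums without a subscript $\alpha$ run over the whole sample. Put
\[
S(x,h)=\sum K(u_i)e_i,\qquad V(x,h)=\sum K(u_i)^2\sigma^2(X_i),\qquad T(x,h)=\frac{S(x,h)}{\sqrt{V(x,h)}},
\]
with $T=0$ if $V=0$. For a given $\sigma_0>0$, let $A=\{x:\sigma(x)\ge\sigma_0\}$ and
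\[
p^*(x,h)=\mu(A\cap[x-rh,x+rh]),\qquad N(x,h)=\#\{i:X_i\in A,\ |X_i-x|\le rh\}.
\]
Thus $V\ge c_0^2\sigma_0^2N$. We begin with three standard facts.

\medskip
\noindent\textbf{Fact A:} \emph{If $\pi$ is a finite measure and $J$ is an interval of length $\ell>0$, then $\int_J\pi(dx)/\pi[x-h,x+h]\le\lceil\ell/h\rceil$. Consequently, for all $h>0$ and $z_i\ge0$,}
\begin{equation}\label{cover}
\int\frac{\sum z_i\1\{|u_i|\le1\}}{np(x,h)}\,\mu(dx)\le\frac2n\sum z_i,\qquad
\int_A\frac{p(x,h)}{p^*(x,h)}\,\mu(dx)\le\lceil2/r\rceil .
\end{equation}
\emph{If $na_n\to\infty$, then $np(x,a_n)\to\infty$ in $\mu$-measure, and $np^*(x,a_n)\to\infty$ in $\mu$-measure on $A$.}

\begin{proof}
Split $J$ into $\lceil\ell/h\rceil$ intervals of length at most $h$. On each of them the denominator is at least the mass of that interval. For \eqref{cover}, use Fubini's theorem and intervals $J$ of length $2h$, with $\pi=\mu$ and with $\pi=\mu(A\cap\cdot)$. Finally, the integral of $1/(np^*(x,a_n))$ over $A\cap J$ is at most $\lceil\ell/(ra_n)\rceil/n\to0$, and the same argument applies to $p$.
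\end{proof}

\noindent\textbf{Fact B:} \emph{For every $x$,}
\[
E\sup_{h>0}\frac{np^*(x,h)}{1+N(x,h)}\le3,\qquad E\{1+N(x,h)\}^{-1/2}\le\min\{1,(np^*(x,h))^{-1/2}\}.
\]

\begin{proof}
We may represent $N(x,h)$ as $\#\{i:U_i\le p^*(x,h)\}$ with independent uniform $U_i$. The supremum is then at most $\max_{k\le n+1}nU_{(k)}/k$, where $U_{(n+1)}=1$. As averages of exchangeable spacings, the $U_{(k)}/k$ form a reverse martingale. By Doob's inequality, the second moment of the maximum is at most $4E(nU_{(1)})^2\le8$. The second claim follows from Jensen's inequality and the binomial bound $E(1+N)^{-1}\le1/(np^*)$.
\end{proof}

\noindent\textbf{Fact C} (Chen and Shao, 2001)\textbf{:} \emph{If the $\xi_i$ are independent and centred with $\sum E\xi_i^2=1$, then $\sup_t|P(\sum\xi_i\le t)-\Phi(t)|\le4.1\sum E\min(\xi_i^2,|\xi_i|^3)$.}

\medskip
Let $H$ have bounded variation and vanish outside $[-1,1]$. The Jordan decomposition on each half-line gives $H=H_1-H_2$. Here each $H_j$ is bounded, vanishes outside $[-1,1]$, is nondecreasing on $(-\infty,0]$ and is nonincreasing on $[0,\infty)$. Put $\bar H=H_1+H_2$, so that $\bar H(y/h)$ is nondecreasing in $h$ for every $y$.

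\begin{lemma}\label{L1}
Let the $\xi_i$ be independent and centred with variances $v_i$, let $y_i\in\mathbb R$, and put $\Sigma(h)=\sum H(y_i/h)\xi_i$. Let $\Omega$ be the oscillation of $h\mapsto\sum v_i\bar H(y_i/h)$ over an interval $J\subset(0,\infty)$. Then, with $C$ depending only on $H$,
\[
E\sup_{h,h'\in J}|\Sigma(h)-\Sigma(h')|^2\le C\Omega,\qquad
\sup_{h,h'\in J}|\operatorname{var}\Sigma(h)-\operatorname{var}\Sigma(h')|\le C\Omega .
\]
Moreover, under (A1), if $\phi_i=\phi(X_i,Y_i)$ and the right side below is finite, then
\begin{equation}\label{max}
E\sup_{0<h\le h^*}\Big|\sum\{H(u_i)\phi_i-EH(u_i)\phi_i\}\Big|^2\le CnE[\phi_1^2\1\{|X_1-x|\le h^*\}].
\end{equation}
\end{lemma}

\begin{proof}
For the first bound it suffices to treat $H=H_j$. Then $\Sigma(h)=\int_0^{H(0)}\Sigma_z(h)\,dz$, where $\Sigma_z(h)=\sum\xi_i\1\{H(y_i/h)>z\}$. The index set of $\Sigma_z(h)$ grows with $h$. Let $\Omega_z$ be the total variance of the terms that enter as $h$ runs through $J$. Doob's inequality bounds the mean squared oscillation of $\Sigma_z$ over $J$ by $16\Omega_z$. Since $\int\Omega_z\,dz\le\Omega$, the Cauchy--Schwarz inequality gives the first bound.

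The second follows from $|H(y/h)^2-H(y/h')^2|\le2\|H\|_\infty|\bar H(y/h)-\bar H(y/h')|$.

For \eqref{max}, symmetrize with independent random signs and apply the first bound conditionally on the data, with $J=(0,h^*]$. The symmetrized sum vanishes for small $h$, because almost surely no $X_i$ equals $x$.
\end{proof}

In the next two lemmas, $B$ is a Borel set with $\delta=\mu(B)>0$, and $\nu=\mu(\cdot\mid B)$. For a random function $\zeta$ of $x$, put
\[
\zeta^\circ=\zeta-E'\zeta,\qquad\|\zeta\|=\sup_{I\text{ an interval}}\Big|\int_I\zeta\,d\nu\Big| .
\]
Call $\zeta$ \emph{$\rho$-local} if, given the covariates, $\zeta(x)$ depends only on the $e_i$ with $|F(X_i)-F(x)|\le\rho$.

\begin{lemma}\label{L2}
Assume (A1). Let $\zeta_1,\ldots,\zeta_M$ be $\rho$-local, with $|\zeta_l|\le1$ and $\int E'\zeta_l^2\,d\nu\le v$. With $\theta=\rho/\delta$ and an absolute constant $C$,
\[
E'\max_l\|\zeta_l^\circ\|\le C\{\sqrt{\theta v\log(2M)}+\theta\log(2M)\}.
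\]
\end{lemma}

\begin{proof}
The intervals $I_k=\{x:(k-1)\rho<F(x)\le k\rho\}$, $k\ge1$, cover $\nu$-almost all of the line, and $\nu(I_k)\le\theta$. Fix $l$ and put $Z_k=\int_{I_k}\zeta_l^\circ\,d\nu$. Then
\[
|Z_k|\le2\theta,\qquad\sum_kE'Z_k^2\le\theta v,\qquad\|\zeta_l^\circ\|\le2\max_k|Z_1+\cdots+Z_k|+4\theta .
\]
The variable $Z_k$ involves only errors with $(k-2)\rho<F(X_i)\le(k+1)\rho$. So the $Z_k$ in one residue class modulo $3$ are independent under $P'$. By the maximal form of Bernstein's inequality, the largest absolute partial sum within a class exceeds $z$ with probability at most $2\exp\{-z^2/(2\theta v+4\theta z/3)\}$. Take a union bound over the three classes and over $l$, and integrate in $z$.
\end{proof}

The next lemma is the main step. If $N(x,h)\ge1$, let $\epsilon(x,h)=\sup_t|P'(T(x,h)\le t)-\Phi(t)|$. Otherwise let $\epsilon(x,h)=1$. For $0<a\le b$ put
\[
\bar\epsilon=\sup_{a\le h\le b}\int\epsilon(x,h)\,\nu(dx).
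\]
This quantity involves the normal approximation for fixed bandwidths only.

\begin{lemma}\label{L3}
Assume (A1)--(A3). Suppose that for all $\rho,h>0$,
\begin{equation}\label{gamma}
\int E[e^2\1\{|F(X)-F(x)|\le\rho\}]\,\nu(dx)\le\gamma\rho,\qquad\int\frac{p(x,h)}{p^*(x,h)}\,\nu(dx)\le\gamma .
\end{equation}
Then for every rule, with $C$ depending only on $K,\sigma_0,\gamma$,
\[
\int d(T_n(x))\,\nu(dx)\le C\{E\bar\epsilon+\sqrt{Q(b)/\delta}\}+P(\hat h\notin[a,b]).
\]
\end{lemma}

\begin{proof}
We may assume $Q(b)\le\delta$. Put $\Gamma_0=\sup_{h>0}\int\{np(x,h)/(1+N(x,h))\}^{1/2}\nu(dx)$. The Cauchy--Schwarz inequality, \eqref{gamma} and Fact B give the first of the following bounds, and Markov's inequality gives the second:
\begin{equation}\label{G0}
E\Gamma_0\le\sqrt{3\gamma},\qquad\nu\{x:1+N(x,h)\le\eta^2np(x,h)\}\le\eta\Gamma_0\quad(h,\eta>0).
\end{equation}

\emph{Step 1: removing the rule and the trimming.} The supremum in $d$ can be taken over rational $t$, so a near-maximizer can be chosen measurably in $x$. It therefore suffices to bound $E\,\Xi(\hat\alpha,\hat h)$, uniformly over non-random measurable functions $t(x)$ and $s(x)\in\{-1,1\}$, where
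\[
\Xi(\alpha,h)=\int s(x)\big[\1\{T_{\alpha,h}(x)\le t(x)\}-\Phi(t(x))\big]\1\{T_{\alpha,h}(x)\text{ is defined}\}\,\nu(dx).
\]
Always $|\Xi|\le1$. Let $h\in[a,b]$ and $k=[n\alpha]$. The points within distance $h$ of $X_{(k+1)}$ or $X_{(n-k)}$ have $\mu$-measure at most $2Q(b)$. Any other point either lies in the interval $(X_{(k+1)}+h,X_{(n-k)}-h)$, where trimming has no effect, or has an undefined statistic. Put $\xi(x,h)=s(x)\1\{T(x,h)\le t(x)\}$. We have $\nu\{V(\cdot,h)=0\}\le\bar\epsilon$ and $|E'\xi-s\Phi(t)|\le\epsilon$. Hence, for every $\alpha$,
\begin{equation}\label{reduce}
|\Xi(\alpha,h)|\le\|\xi^\circ(\cdot,h)\|+2\bar\epsilon+2Q(b)/\delta .
\end{equation}
It remains to bound $E\sup_{a\le h\le b}\|\xi^\circ(\cdot,h)\|$.

\emph{Step 2: sorting the windows by mass.} For $m\ge0$ let
\[
\rho_m=2^{-m}Q(b),\quad R_m(x)=\sup\{h\le b:p(x,h)\le\rho_m\},\quad L_m(x)=(R_{m+1}(x),R_m(x)].
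\]
By (A1), $R_m(x)>0$, $p(x,R_m(x))\le\rho_m$, and $p(x,h)>\rho_m/2$ for $h\in L_m(x)$. For $x$ in the support of $\mu$, the sets $L_m(x)$ partition $(0,b]$. Put
\[
\xi_m(x,h)=\xi(x,h)\1\{h\in L_m(x)\},\qquad\epsilon_m(h)=\int\epsilon(x,h)\1\{h\in L_m(x)\}\,\nu(dx).
\]
For $h\in[a,b]$ we have $\xi=\sum_m\xi_m$ $\nu$-almost everywhere and $\sum_m\epsilon_m(h)\le\bar\epsilon$. Each $\xi_m(\cdot,h)$ is $\rho_m$-local.

Fix $m$, and write $\rho=\rho_m$ and $\theta=\rho/\delta\le1$. Define
\[
\Gamma=1+\Gamma_0+\frac1{n\rho}\int\sum\sigma^2(X_i)\1\{|F(X_i)-F(x)|\le\rho\}\,\nu(dx).
\]
By \eqref{gamma} and \eqref{G0}, $E\Gamma\le C$ uniformly in $m$. From now on we condition on the covariates. The function
\[
\tau(x,h)=\frac1{\Gamma n\rho}\sum\sigma^2(X_i)\bar K\Big(\frac{X_i-x}{\min\{h,R_m(x)\}}\Big)+\1\{h>R_{m+1}(x)\}+\1\{h>R_m(x)\}
\]
is a sum of three nondecreasing functions of $h$. Its average $\bar\tau(h)=\int\tau(x,h)\nu(dx)$ lies in $[0,\|\bar K\|_\infty+2]$.

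For $j\ge0$ let $\mathcal P_j$ consist of the nonempty sets $\{h\in[a,b]:l2^{-j}\le\bar\tau(h)<(l+1)2^{-j}\}$, $l=0,1,\ldots$. These are nested partitions of $[a,b]$, and $\mathcal P_j$ consists of at most $C2^j$ intervals. For $J\in\mathcal P_j$, let $\omega_J(x)$ be the oscillation of $\tau(x,\cdot)$ over $J$. By monotonicity and monotone convergence, $\int\omega_J\,d\nu\le2^{-j}$.

\emph{Step 3: brackets.} Let $\chi_J(x)$ be the indicator that $\xi_m(x,\cdot)$ is not constant on $J$. It is $\rho$-local. We claim that for $J\in\mathcal P_j$ and \emph{every} $h\in J$,
\begin{equation}\label{bracket}
\int E'\chi_J\,d\nu\le C\Gamma2^{-j/6}+2\epsilon_m(h).
\end{equation}
Put $\eta=2^{-j/6}$. Discard the points $x$ with $\omega_J(x)\ge\eta^5$ or with $1+N(x,h)\le\eta^2np(x,h)$. Their $\nu$-measure is at most $\eta+\eta\Gamma_0\le\Gamma\eta$.

At a remaining point, $\omega_J(x)<1$, so both indicators in $\tau(x,\cdot)$ are constant on $J$. Thus $J$ is either disjoint from $L_m(x)$, in which case $\chi_J(x)=0$, or contained in it. Suppose $J\subset L_m(x)$. If $N(x,h)=0$, then $\chi_J(x)\le1=\epsilon(x,h)$. Otherwise
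\[
V(x,h)\ge c_0^2\sigma_0^2\{1+N(x,h)\}/2\ge c_0^2\sigma_0^2\eta^2n\rho/4 .
\]
Lemma \ref{L1} applies with $\Omega\le\Gamma n\rho\eta^5$ and yields
\[
E'\sup_{h'\in J}\frac{|S(x,h')-S(x,h)|^2}{V(x,h)}\le C_1\Gamma\eta^3,\qquad
\sup_{h'\in J}\Big|\frac{V(x,h')}{V(x,h)}-1\Big|\le C_1\Gamma\eta^3 ,
\]
where $C_1$ depends only on $K$ and $\sigma_0$. If $C_1\Gamma\eta^3>\frac12$, then \eqref{bracket} is trivial. If not, then for $h'\in J$,
\[
|T(x,h')-T(x,h)|\le\sqrt2\,\frac{|S(x,h')-S(x,h)|}{\sqrt{V(x,h)}}+2C_1\Gamma\eta^3|T(x,h)| .
\]
Since $E'T(x,h)^2=1$, we get $E'\sup_{h'\in J}|T(x,h')-T(x,h)|^2\le C\Gamma\eta^3$. Therefore
\begin{align*}
E'\chi_J(x)&\le P'(|T(x,h)-t(x)|\le\eta)+P'\Big(\sup_{h'\in J}|T(x,h')-T(x,h)|>\eta\Big)\\
&\le\eta+2\epsilon(x,h)+C\Gamma\eta .
\end{align*}
Integrating over $x$ proves \eqref{bracket}.

\emph{Step 4: chaining.} Pick a point $h_J$ in each cell $J$, and put $\xi_J=\xi_m(\cdot,h_J)$. Let $j^*=\lceil6\log_2(1/\theta)\rceil$. For $h\in[a,b]$, let $J(j)$ be the cell of $\mathcal P_j$ containing $h$. Then
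\[
\xi_m(\cdot,h)=\xi_{J(0)}+\sum_{j=1}^{j^*}\{\xi_{J(j)}-\xi_{J(j-1)}\}+\zeta,\qquad|\zeta|\le\chi_{J(j^*)} .
\]
As $h$ varies, the $j$th difference runs through at most $C2^j$ functions. Each is bounded in absolute value by the corresponding $\chi_{J(j-1)}$. By \eqref{bracket}, Lemma \ref{L2} applies to this family with $v=C\Gamma2^{-j/6}+2\bar\epsilon$. It applies in the same way to $\{\xi_J:J\in\mathcal P_0\}$, with $j=0$, and to $\{\chi_J:J\in\mathcal P_{j^*}\}$, with $j=j^*$. For the remainder, \eqref{bracket} at the given $h$ shows that
\[
\|\zeta^\circ\|\le\|\chi_{J(j^*)}^\circ\|+2\int E'\chi_{J(j^*)}\,d\nu\le\|\chi_{J(j^*)}^\circ\|+C\Gamma\theta+4\epsilon_m(h).
\]
Consequently $\|\xi_m^\circ(\cdot,h)\|\le W_m+4\epsilon_m(h)$ for all $h\in[a,b]$, where $W_m$ does not depend on $h$ and
\begin{align*}
E'W_m&\le C\sum_{j=0}^{j^*}\Big\{\sqrt{\theta(j+1)(\Gamma2^{-j/6}+\bar\epsilon)}+\theta(j+1)\Big\}+C\Gamma\theta\\
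&\le C\{\Gamma\theta^{1/2}+\theta^{1/4}\bar\epsilon^{1/2}\}.
\end{align*}
The last line uses $(j^*+1)^3\le C\theta^{-1/2}$. Now take expectations and sum over $m$, recalling that $\theta=2^{-m}Q(b)/\delta$. This gives
\[
E\sup_{a\le h\le b}\|\xi^\circ(\cdot,h)\|\le C\big\{(Q(b)/\delta)^{1/2}+(Q(b)/\delta)^{1/4}(E\bar\epsilon)^{1/2}\big\}+4E\bar\epsilon .
\]
The middle term is at most a constant times the sum of the other two, and \eqref{reduce} completes the proof.
\end{proof}

Under (A4) there are non-random $a_n,b_n$ with $na_n\to\infty$, $b_n\to0$ and $P(a_n\le\hat h\le b_n)\to1$. In the next lemma and in the proof of Theorem \ref{T1} we take $[a,b]=[a_n,b_n]$. We also let $\PP=P\otimes\mu$, so that under $\PP$ the point $x$ is drawn from $\mu$ independently of the sample.

\begin{lemma}\label{L4}
Assume (A1) and (A4). Let $H$ be as in Lemma \ref{L1}, let $\phi(X,Y)$ be integrable, and put $\bar\phi(x)=E(\phi(X,Y)\mid X=x)$. With $u_i=(X_i-x)/\hat h$,
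\[
\sum H(u_i)\phi_i=n\bar\phi(x)\int H\Big(\frac{y-x}{\hat h}\Big)\mu(dy)+o_{\PP}(np(x,\hat h)).
\]
If $X$ has a density $f$, then $(n\hat h)^{-1}\sum H(u_i)\phi_i\to\bar\phi(x)f(x)\int H$ in $\PP$-probability.
\end{lemma}

\begin{proof}
First let $\phi$ be bounded. Apply \eqref{max} with $h^*=R_m(x)$ for each $m$ such that $L_m(x)$ meets $[a_n,b_n]$. These $m$ have $\rho_m\ge p(x,a_n)$. Summing over them gives
\[
E\sup_{a_n\le h\le b_n}\frac{|\sum\{H(\frac{X_i-x}h)\phi_i-EH(\frac{X_i-x}h)\phi_i\}|^2}{\{np(x,h)\}^2}\le\sum_m\frac C{n\rho_m}\le\frac C{np(x,a_n)} .
\]
This tends to zero in $\mu$-measure by Fact A. The subtracted mean is $n\int H((y-x)/h)\bar\phi(y)\mu(dy)$. By the Lebesgue--Besicovitch differentiation theorem, replacing $\bar\phi(y)$ by $\bar\phi(x)$ changes it by $o(np(x,h))$ as $h\to0$, for $\mu$-almost every $x$.

A general $\phi$ is a bounded function plus a remainder $\phi'$ with $E|\phi'|$ arbitrarily small. After division by $np(x,\hat h)$, the remainder contributes at most $2\|H\|_\infty E|\phi'|$ to each side in $L^1(\PP)$, because \eqref{cover} holds for all $h$ simultaneously. This proves the first claim. The second follows because almost every $x$ is a Lebesgue point of $f$.
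\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
(i) Take $\sigma_0$ with $\mu(A)>0$, and let $B=A$. By Fubini's theorem and \eqref{cover}, condition \eqref{gamma} holds with $\gamma=\max(2Ee^2,\lceil2/r\rceil)/\mu(A)$. Also $Q(b_n)\to0$, since $F$ is uniformly continuous. We show that $E\bar\epsilon\to0$.

For $M\ge1$ let $v_M(x)=E(e^2\1\{|e|>M\}\mid X=x)$. Apply Fact C, using the square when $|e_i|>M$ and the cube otherwise. This gives
\[
\epsilon(x,h)\le C\Big\{\frac{\sum v_M(X_i)\1\{|u_i|\le1\}}{1+N(x,h)}+\frac M{\sqrt{1+N(x,h)}}\Big\},
\]
which is also true when $N(x,h)=0$. On the set in \eqref{G0} use $\epsilon\le1$, and off it use \eqref{cover} for the first term. Since $N(x,h)\ge N(x,a_n)$, Fact B then gives
\[
E\bar\epsilon\le C\Big[\eta+\eta^{-2}Ev_M(X)+M\int\min\{1,(np^*(x,a_n))^{-1/2}\}\,\nu(dx)\Big],
\]
with $C$ independent of $n,\eta,M$. The integral tends to zero by Fact A. Letting $n\to\infty$, then $M\to\infty$ and then $\eta\to0$ shows that $E\bar\epsilon\to0$. By Lemma \ref{L3}, $\int_Ad(T_n)\,d\mu\to0$. Since $d\le1$ and $\mu(A)\to1$ as $\sigma_0\to0$, (i) follows.

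We record two observations. First, the argument used only that $K$ has bounded variation, vanishes outside $[-1,1]$, and is bounded below by a positive constant near $0$. So (i) holds for any such function, even a signed one, with $T_n$ defined when its denominator is positive. Second, for any statistic $Z$ and any $\eta>0$,
\begin{equation}\label{slutsky}
d(Z)\le d(T_n(x))+\eta+2P\big(\text{exactly one of $Z,T_n(x)$ is defined, or }|Z-T_n(x)|>\eta\big).
\end{equation}
Thus perturbations that are $o_{\PP}(1)$ are harmless. By (i), $T_n=O_{\PP}(1)$ where it is defined. Below, $u_i=(X_i-x)/\hat h$.

(ii) By Step 1 of Lemma \ref{L3}, outside an event of $\PP$-probability $2Q(b_n)+o(1)$, the estimator is either undefined or unaffected by trimming. So we may work with untrimmed sums. By \eqref{G0} and Facts A and B, $np(x,\hat h)/N(x,\hat h)=O_{\PP}(1)$ on $\{x\in A\}$. As $\sigma_0$ is arbitrary, both $np(x,\hat h)/\sum K(u_i)$ and $np(x,\hat h)/V(x,\hat h)$ are $O_{\PP}(1)$.

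Lemma \ref{L4} with $H=K$ and $\phi=1,Y$ now shows that $\hat g_{0,\hat h}(x)-g(x)=o_{\PP}(1)$. With $H=K^2$ and $\phi=1,Y,Y^2,\sigma^2(X)$, it shows that
\[
\sum K(u_i)^2\{Y_i-\hat g_{0,\hat h}(x)\}^2-V(x,\hat h)=o_{\PP}(np(x,\hat h)).
\]
Hence $\tilde T_n=T_n\{1+o_{\PP}(1)\}$, and \eqref{slutsky} applies.

(iii) For $x\in D$, with probability tending to one no observation in the window is trimmed. By Lemma \ref{L4}, $\sum K(u_i)/(n\hat h)\to f(x)$ and $V(x,\hat h)/(n\hat h)\to\sigma^2(x)f(x)\int K^2$ in $\PP$-probability. So the estimator is defined with probability tending to one, and the contribution of $\hat g_n-\bar g_n$ to $Z_n$ is $T_n\{1+o_{\PP}(1)\}$.

It remains to treat $U(h)=\sum K((X_i-x)/h)\{g(X_i)-g(x)\}$. Taylor's formula gives
\[
EU(h)=nh^3\big[k_2\{g''(x)f(x)/2+g'(x)f'(x)\}+o(1)\big]\qquad(h\to0).
\]
Apply \eqref{max} with $\phi=g(X)-g(x)$ and $h^*=2^{-j}b_n$. Its right side is $O(n(h^*)^3)$. Summing over $j\ge0$ gives $E\sup_{h\le b_n}|U(h)-EU(h)|^2/(nh)=O(b_n^2)$ for each $x\in D$. Since $n\hat h^5=O_P(1)$, it follows that $Z_n=T_n+o_{\PP}(1)$ on $D$, and \eqref{slutsky} applies.

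(iv) Trimming can again be ignored. By Lemma \ref{L4},
\[
\mathsf M_n=(n\hat h)^{-1}\sum K(u_i)\mathbf v(u_i)\mathbf v(u_i)^\top\to f(x)\mathsf M
\]
in $\PP$-probability, and the limit is invertible. The estimator is $\mathbf v(0)^\top\mathsf M_n^{-1}(n\hat h)^{-1}\sum K(u_i)\mathbf v(u_i)Y_i$, and it reproduces polynomials of degree $q$. By Taylor's formula and Lemma \ref{L4}, the part coming from the $g(X_i)$ equals $g(x)$ plus the stated bias plus $o_{\PP}(\hat h^{q+1})$.

Apply (i) and Lemma \ref{L4} to the kernels $K(u)$ and $(2+u^j)K(u)$, $j\le q$. They show that $(n\hat h)^{-1/2}\sum K(u_i)\mathbf v(u_i)e_i=O_{\PP}(1)$. So the part coming from the errors, multiplied by $(n\hat h)^{1/2}$, equals
\[
f(x)^{-1}(n\hat h)^{-1/2}\sum K_q(u_i)e_i+o_{\PP}(1).
\]
Since $\mathbf v(0)^\top\mathsf M^{-1}\mathbf v(0)>0$, the function $K_q$ is bounded below by a positive constant near $0$. Part (i) for $K_q$, Lemma \ref{L4} for $K_q^2$, and \eqref{slutsky} finish the proof.
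\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
Let $\Lambda_n=(X_{([n\alpha]+1)}-x_0)/h$. Then $\Lambda_n\to\Lambda$ in distribution on $[-\infty,\infty]$. This follows from the central limit theorem for sample quantiles if $F(x_0)=\alpha$, and from the law of large numbers otherwise. Since $F(x_0)<1-\alpha$, with probability tending to one the retained observations in the window are those with $u_i\ge\Lambda_n$.

By Chebyshev's inequality, for each $l$,
\[
\frac1{nh}\sum\1\{u_i\ge l\}H(u_i)\to f(x_0)\int_l^\infty H\quad\text{in probability},\qquad H=K,\ (1+u)K,\ K^2 .
\]
Both sides are monotone in $l$ and the limit is continuous, so the convergence is uniform in $l$.

Let $l^*\in[r,1]$ be the right end of the essential support of $K$. On $\{\Lambda_n>l^*\}$ the estimator is almost surely undefined. Fix $l\in(0,l^*)$. Write the limit as $Z=m(\Lambda)+s(\Lambda)G_2$, where $m$ and $s>0$ are continuous on $[-\infty,l]$. On $\{\Lambda_n\le l\}$, the uniform convergence and the assumptions on $g$ and $\sigma$ give
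\[
\sqrt{nh}\{\hat g_{\alpha,h}(x_0)-g(x_0)\}=m(\Lambda_n)+o_P(1)+\{s(\Lambda_n)+o_P(1)\}T_{\alpha,h}(x_0),
\]
where the $o_P(1)$ terms depend only on the covariates. On the same event, $\sa K(u_i)^2\sigma^2(X_i)\to\infty$ in probability. By Fact C and uniform integrability, the conditional Kolmogorov distance of $T_{\alpha,h}(x_0)$ from $\Phi$ then tends to zero in probability.

On $\{\Lambda_n\le l\}$, the conditional probability of the event in the theorem is therefore $\Phi(\{t-m(\Lambda_n)\}/s(\Lambda_n))+o_P(1)$. Take expectations and let $l\uparrow l^*$, using that $\Lambda$ has no atom in $(0,\infty)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}}]
Under (B1), $\mu(A)=1$, $p^*(x,h)=p(x,rh)$ and $\sigma^2(X)\le m_3^{2/3}$. If $N(x,h)\ge1$, Fact C gives $\epsilon(x,h)\le4.1\,m_3\|K\|_\infty\sigma_0^{-2}V(x,h)^{-1/2}$. Hence $\epsilon(x,h)\le C\{1+N(x,a)\}^{-1/2}$ for all $h\ge a$. By Fact B,
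\[
E\bar\epsilon\le C\int\min\{1,(np(x,ra))^{-1/2}\}\,\nu(dx).
\]
For (i), apply Lemma \ref{L3} with $B=\mathbb R$ and $\gamma=\max(2m_3^{2/3},\lceil2/r\rceil)$.

Under (B2), $p(x,h)/\min(h,1)$ is bounded above and away from zero for $x$ in the support of $\mu$. So \eqref{gamma} holds with a $\gamma$ that does not depend on $B$. Moreover $Q(b)\le Cb$ and $E\bar\epsilon\le C(na)^{-1/2}$. Lemma \ref{L3} and the bound $d\le1$ give (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T4}}]
For $l=1,2$, let $\zeta_l(x)=\1\{T_{\alpha,b_n/l}(x)\le0\}-\frac12$ if the statistic is defined, and $\zeta_l(x)=0$ otherwise. Put $\Delta=\zeta_1-\zeta_2$. A rule $\hat h=b_n/\hat l$ satisfies $d(T_n(x))\ge|E\zeta_{\hat l}(x)|$.

Take $x_n,y_n\in I$ with $(y_n-x_n)/b_n\to z$. With probability tending to one, trimming does not affect the four statistics $T_{\alpha,b_n/l}(x_n)$ and $T_{\alpha,b_n/l}(y_n)$. Apply Chebyshev's inequality to their conditional covariances, and then the Lindeberg--Feller theorem. The four statistics have a joint normal limit, whose correlations are the normalized $L^2$ inner products of
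\[
K(u),\quad K(2u),\quad K(u-z),\quad K(2(u-z)).
\]
Two standard normal variables with correlation $\varrho$ have opposite signs with probability $\pi^{-1}\arccos\varrho$. The functions $K(u)$ and $K(2u)$ are not proportional, and translation is continuous in $L^2$. Arguing along subsequences, we obtain constants $\vartheta,c_1>0$ such that, uniformly over $x,y\in I$ with $|x-y|\le c_1b_n$,
\begin{equation}\label{low}
E\zeta_l(x)\to0,\qquad E|\Delta(x)|\to\vartheta,\qquad E|\Delta(x)-\Delta(y)|\le\vartheta/4\ \text{ for large }n .
\end{equation}

(i) Let $\nu=\mu(\cdot\mid B)$. Split $B$ into $M=\lceil|B|/(c_1b_n)\rceil$ intervals $B_j$ of equal length, and put $Z_j=\int_{B_j}\Delta\,d\nu$. By \eqref{low}, $E|Z_j|\ge\vartheta\nu(B_j)/2$ for large $n$. Averaging over random signs and using Khintchine's inequality, we find non-random signs $s_j$ such that $Z=\sum_js_jZ_j$ satisfies
\[
E|Z|\ge2^{-1/2}E\Big(\sum_jZ_j^2\Big)^{1/2}\ge(2M)^{-1/2}\sum_jE|Z_j|\ge\frac{\vartheta}{2\sqrt{2M}} .
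\]
Let $\hat l=1$ if $Z>0$ and $\hat l=2$ otherwise, and let $\check l=3-\hat l$. Then
\[
|Z|=\sum_js_j\int_{B_j}(\zeta_{\hat l}-\zeta_{\check l})\,d\nu .
\]
Taking expectations shows that one of these two rules has $\int d(T_n)\,d\nu\ge E|Z|/2$. Since $M\le C\max\{1,\mu(B)/b_n\}$, (i) follows.

(ii) We may assume $Ee^2=1$. By Chebyshev's inequality, the following hold outside an event of probability $O(1/(na_n))$, uniformly over $x\in I$. No observation in the window is trimmed. The window contains at most $Cna_n$ observations, and at least $na_n/C$ of them are within $ra_n$ of $x$. On this event $T_n(x)=\sum w_ie_i$, where
\[
w_i\ge0,\qquad\sum w_i^2=1,\qquad\max_iw_i=O((na_n)^{-1/2}),\qquad\sum w_i^3\ge(Cna_n)^{-1/2}.
\]
The last bound is H\"older's inequality.

Let $\psi(t)=te^{-t^2/2}$ and let $G$ be standard normal. Then $E\psi(G)=0$ and $E\psi'''(G)=E(G^3-3G)\psi(G)=-3/(4\sqrt2)$. Replace the $e_i$ one at a time by independent standard normal variables. By Taylor's formula, the $i$th replacement lowers the conditional mean of $\psi$ by
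\[
\tfrac16w_i^3\,Ee^3\,E'\psi'''(U_i)+O\big(w_i^3E[|e|^3\min(1,w_i|e|)]+w_i^4\big),
\]
where $U_i$ is the sum of the other terms. By Fact C, $E'\psi'''(U_i)\to E\psi'''(G)$ uniformly. Hence
\[
E'\psi(T_n(x))=\{\tfrac16Ee^3\,E\psi'''(G)+o(1)\}\sum w_i^3 .
\]
As $\psi$ is bounded, $|E[\psi(T_n(x));\,T_n(x)\text{ is defined}]|\ge c(na_n)^{-1/2}$ for large $n$. Integration by parts bounds the left side by $d(T_n(x))\int|\psi'|$, which proves (ii).

(iii) Since $\sum_nb_n=\infty$, there are $x_n\in I$ such that every $x\in I$ satisfies $|x-x_n|\le c_1b_n$ infinitely often. Let $\hat l=1$ if $\Delta(x_n)>0$ and $\hat l=2$ otherwise. Along those $n$, \eqref{low} gives
\[
E\zeta_{\hat l}(x)=E\zeta_2(x)+E[\Delta(x)\1\{\Delta(x_n)>0\}]\ge\vartheta/2-\vartheta/4-o(1).
\]
This proves (iii).
\end{proof}

\end{document}
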